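# Optimal Robustness of Networks with a Random Convolutional Layer via Determinants and Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how robust a network with odd activations can be when its first layer is a random convolution. Daniely (2025) bounded this robustness when the number $d$ of input channels is even. For stride one and more than $d$ filters, we show that his bound has the right order on typical inputs, whatever the filter width. For odd $d$ the bound is false, by a factor of order $\sqrt d$. Both facts are witnessed by networks of polynomial size. The threshold on the number of filters is exact: with at most $d$ filters, the optimal radius decays like the inverse square root of the filter width, up to a logarithm.

## 1 Introduction

Since their discovery by Szegedy et al. [18], adversarial examples have been shown to occur in many models of random networks. The first such results concerned fully connected networks [7, 3, 2, 15]. Daniely [5] then found that, for odd activations, randomness in the first layer alone suffices. Suppose that this layer is a rotation-invariant random convolution, and that the input $x_0$ has an even number $d$ of channels. Then, whatever the later layers are, with probability $1-2e^{-\tau^2/32}$ the label of $x_0$ is either zero or changes within distance

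$$\frac{\tau\|x_0\|_{\rm sp}}{\sqrt{d-2}}. \tag{1}$$

The proof uses isoperimetry on $\mathbb{SO}(d)$, and it suggests two improvements. Evenness serves only to ensure that $-I\in\mathbb{SO}(d)$, so it looks removable. Also, filters of width $w$ are invariant under the much larger group $\mathbb O(dw)$, so $d$ looks replaceable by $dw$. Both would matter for images, where $d=3$.

We show that the first improvement is impossible, and we determine when the second is possible. Consider $m$ Gaussian filters of width $w\ge2$ and stride one, and a long typical input. The largest radius at which the later layers can protect $x_0$, divided by $\|x_0\|$, has the following order.

| $m\le d$ | $m>d$, $d$ even | $m>d$, $d$ odd |
|:-:|:-:|:-:|
| $1/(d\sqrt w)$ | $1/d$ | $1/\sqrt d$ |

The bound (1) gives $1/d$. The last two entries are tight up to absolute constants. The first is tight up to a factor that is logarithmic when $d$ is bounded or $m\le d/2$. For three channels, passing from three filters to four raises the optimal relative radius from $\tilde O(1/\sqrt w)$ to a constant.

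Our robust networks are designed for the given inputs, and we do not bound their weights. Our results concern only the odd-activation theorem of [5], not its theorem on ReLU networks.

### 1.1 Related Work

Daniely and Mehalel [6] obtain the relative distance $1/\sqrt{nd}$, for inputs with $n$ pixels. They assume that all layers are random, the depth is constant, the activation is smooth, and the number of channels shrinks from layer to layer. The table shows that this rate cannot hold for arbitrary later layers. We use the Fourier decomposition of a convolution, as they do. Their bound on its least singular value needs many more channels than filters, whereas we must reach $m=d$.

Concentration of the input distribution makes any fixed classifier vulnerable at most inputs [9, 13]. So a network that is robust at a typical input has to depend on that input, as ours do.

Our decoder adapts the subspace method for blind channel identification [16, 1], where the condition of more outputs than inputs is classical. Approximating powers by finite differences of an activation is also classical [17]. Our attack uses Föllmer's drift [10, 12].

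## 2 Setting

#### Notation

Norms without a subscript are Euclidean or Frobenius. We write $\|A\|_{\rm sp}$ for the spectral norm, $\sigma_{\min}(A)$ for the least singular value, and $A^+$ for the pseudo-inverse. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The constants $c,C>0$ are absolute unless stated otherwise.

#### Convolutional Layers

The input has $n$ pixels with $d$ channels each. The first layer has $m$ filters of width $w$ and stride $s$, and we assume that $s$ divides $w$ and $n$. Merging every $s$ consecutive pixels turns it into a layer of stride one with

$$D=ds \text{ channels},\qquad N=n/s\text{ pixels},\qquad q=w/s\text{ taps}.$$

An input is now a $D\times N$ matrix $x$ with columns $x(1),\dots,x(N)$. The weights are $W=(W_0,\dots,W_{q-1})$ with $W_j\in\mathbb R^{m\times D}$, and

$$(W*x)(t)=\sum_{j=0}^{q-1}W_j\,x(t+j),\qquad 1\le t\le N-q+1 .$$

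Let $P_\ell(x)$ be the matrix whose $t$-th column stacks $x(t),\dots,x(t+\ell-1)$. Thus $W*x=WP_q(x)$. When $m\ge D$, we denote by $V$ the square matrix formed by the first $D$ rows of $W_0$.

Fix $x_0\neq0$, and let $\sigma_1\ge\dots\ge\sigma_D\ge 0$ be its singular values. For $q\geq2$, put $\ell=2(D+1)q-1$ and call $x$ *degenerate* if $P_\ell(x)$ has rank less than $D\ell$. This means that $x$ satisfies a linear recurrence of length $\ell$. Let $\beta$ be the distance from $x_0$ to the degenerate inputs. For $q=1$, no input is called degenerate and $\beta=\infty$.

#### Random Networks and Robustness

As in [5], $W$ is *regular* if its law is invariant under right multiplication by $\mathbb O(Dq)$, and *Xavier* if its entries are i.i.d. centered Gaussians. A *network* is a function $f(x)=g(W*x)$. Here $g$ consists of the first activation and any further bias-free layers, all with odd Borel activations, and $g$ is independent of $W$. Our upper bounds use only that $g$ is odd. Since $g$ can absorb a scalar, we give Xavier entries variance one.

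The *robustness* $\rho(f,x)$ is the largest $r\geq0$ such that $\mathrm{sign}(f)$ is constant and nonzero on the open ball of radius $r$ around $x$. As $f(0)=0$, we have $\rho(f,x)\le\|x\|$. We write $\rho=\rho(f,x_0)$. For Xavier $W$, the *optimal radius* is

$$R=\sup\{r:\ \text{some network satisfies }\Pr(\rho\ge r)\ge 1/2\}.$$

## 3 Main Results

We begin with typical inputs.

**Theorem 3.1.** Let $q\ge2$ and $N\ge CD^3q^2$, and let $x_0$ be standard Gaussian. With probability at least $0.99$ over $x_0$, the following hold.

1. If $m>D$ and $D$ is even, then $R\asymp\|x_0\|/D$.
2. If $m>D$ and $D$ is odd, then $R\asymp\|x_0\|/\sqrt D$.
3. If $m\le D$, then

$$\frac{\|x_0\|}{D\sqrt q}\ \lesssim\ R\ \lesssim\ \Big(\frac{D}{D-m+1}\Big)^{3/2}\log(2Dq)\,\frac{\|x_0\|}{D\sqrt q}.$$

This follows from three results on arbitrary inputs. The first extends (1) to every parity. Let $\chi=1$ if $D$ is odd and either $q\geq2$ or $m\ge D$. Otherwise let $\chi=0$.

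**Theorem 3.2.** If $D\ge3$ and $W$ is regular, then every network satisfies, for all $\tau>0$,

$$\Pr\Big(\rho>\frac{\tau\sigma_1}{\sqrt{D-2}}+\chi\sigma_D\Big)\le2e^{-\tau^2/8}.$$

The second shows that both terms are needed. Let $\zeta$ be a coordinate of a uniform point of $\mathbb S^{D-1}$.

**Theorem 3.3.** Let $W$ be Xavier.

1. For every $m$, some linear network satisfies $\Pr\big(\rho\ge\|P_q(x_0)\|_{\rm sp}/(8\sqrt{Dq})\big)\ge1/2$.

Now suppose that $m>D$, or that $q=1$ and $m=D$. Let $0<r<\beta$ and $\epsilon>0$.

2. Some network satisfies $\Pr(\rho\ge r)\ge\Pr(\sigma_1|\zeta|>r)-\epsilon$.
3. If $D$ is odd and $r<\sigma_D$, some network satisfies $\Pr(\rho\ge r)\ge1-\epsilon$.

These networks have $\mathrm{poly}(m,n,d)$ neurons. Their first and last layers are linear, and all other layers use $\tanh$.

For non-overlapping patches ($q=1$), the two theorems settle every input:

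$$R\asymp\sigma_1/\sqrt D+\chi\sigma_D .$$

The simplest failure of (1) has $n=m=d$ odd, $w=s=1$ and $x_0=I$. The odd function $\det(Wx)$ then has robustness $1$ almost surely, while (1) equals $\tau/\sqrt{d-2}$. Note also that $\sqrt D\zeta$ tends to a standard Gaussian. So by part 2, the exponent $\tau^2/8$ in Theorem 3.2 cannot be improved beyond $\tau^2/2$.

The third result shows that the condition $m>D$ cannot be relaxed for overlapping patches.

**Theorem 3.4.** Let $W$ be Xavier, $q\ge2$ and $m\le D$. For each $\delta\in(0,1)$ there is a constant $C_\delta$ such that every network satisfies, with probability at least $1-\delta$,

$$\rho\le C_\delta\Big(\frac{D}{D-m+1}\Big)^{3/2}\log(2Dq)\,\frac{\|P_q(x_0)\|_{\rm sp}}{\sqrt{Dq}}.$$

By Theorem 3.3(1), this is tight at every input up to the factors in front of the last fraction. We do not know the optimal form of those factors. Nor do we determine $R$ for nearly degenerate inputs when $m>D$.

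Finally, for odd $D$ one network can protect a whole data set. The randomness of $W$ then costs only one global sign.

**Corollary 3.5.** Let $W$ be Xavier, $D$ odd, $m>D$, $q\ge2$ and $N\ge CD^3q^2$. Let $x_1,\dots,x_M$ be independent standard Gaussian inputs, with $M\le e^{cN/(Dq)}$. With probability at least $0.99$ over these inputs, the following holds for all labels $\lambda_i\in\{\pm1\}$ and all $\epsilon>0$. There is a network with $\mathrm{poly}(M,m,n,d)$ neurons such that, with probability at least $1-\epsilon$,

$$\mathrm{sign}\, f(x)=\lambda_i\,\mathrm{sign}\det V\qquad\text{for all } i \text{ and all } x\text{ with }\|x-x_i\|\le\sqrt N/5 .$$

## 4 Concentration on $\mathbb{SO}(D)$ and the Parity of $D$

We prove Theorem 3.2 by applying the symmetry argument of [5] to a signed distance. We use the following inequality ([14, Section 5.3], [5, Theorem 4.1]). If $H$ is $\Lambda$-Lipschitz on $\mathbb{SO}(D)$ in the Frobenius norm, then under the Haar measure

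$$\Pr(|H-\mathbb EH|\ge t)\le2e^{-(D-2)t^2/(8\Lambda^2)}. \tag{2}$$

*Proof of Theorem 3.2.* Fix $W$ and $g$, and put $\varphi(x)=\mathrm{sign}(f(x))\,\rho(f,x)$. This function is odd and 1-Lipschitz. Indeed, on each of the sets $\{f\ge0\}$ and $\{f\le0\}$ it is, up to sign, the distance to the other set. If $\varphi(x)>0>\varphi(x')$, the two robust balls are disjoint, so $\varphi(x)-\varphi(x')\le\|x-x'\|$.

If $\chi=0$, let $x'=x_0$. If $\chi=1$, obtain $x'$ from $x_0$ by setting $\sigma_D$ to zero. The function $H(U)=\varphi(Ux')$ is $\sigma_1$-Lipschitz on $\mathbb{SO}(D)$. We claim that $\mathbb EH=0$.

For even $D$ this holds because $H(-U)=-H(U)$. For odd $D$, the matrix $U_0=2uu^\top-I$ lies in $\mathbb{SO}(D)$ for every unit vector $u$, and there are two cases.

- If $\chi=1$, choose $u$ with $u^\top x'=0$. Then $U_0x'=-x'$, so $H(UU_0)=-H(U)$.
- If $\chi=0$, then $q=1$ and $m<D$. Choose $u$ with $Wu=0$. Then $WU_0=-W$, so $H(U_0U)=-H(U)$.

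Invariance of the Haar measure gives the claim.

We have $\rho(f,Ux_0)\le|H(U)|+\chi\sigma_D$, so (2) gives the required bound for $\rho(f,Ux_0)$. This quantity is the robustness at $x_0$ of the network with weights $(W_0U,\dots,W_{q-1}U)$. By regularity, it has the same law as $\rho$. ∎

## 5 Proof of the Main Results

We first derive the results from three lemmas, which are proved in Sections 6 and 7. A *circuit* is a straight-line program with real constants and the operations $+,-,\times,\div$.

The first lemma says that one spare filter lets the later layers undo the convolution, up to mixing the channels.

**Lemma 5.1.** Suppose that $m>D$, or that $q=1$ and $m=D$. There are an open set $\Omega=-\Omega$ of weights, of full measure, and a circuit $\Psi$ of size $\mathrm{poly}(m,D,N)$ with the following property. For $W\in\Omega$ and non-degenerate $x$, the matrix $V$ is invertible, the circuit does not divide by zero on input $W*x$, and $\Psi(W*x)=Vx$.

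The second turns circuits into networks in which every neuron is an odd function.

**Lemma 5.2.** Let $K=-K\subset\mathbb R^\nu$ be compact. Let $F$ be computed by a circuit of size $S$ that does not divide by zero on $K$. Suppose that $F(-y)=-F(y)\ne0$ on $K$. Then some bias-free $\tanh$ network, with a linear output and $\mathrm{poly}(S,\nu)$ neurons, has the sign of $F$ on $K$.

The third says that a layer with few filters can be inverted cheaply, on targets that are chosen while its weights are gradually revealed.

**Lemma 5.3.** Let $q\ge2$, $m\le D$, $k=D-m+1$ and $\delta\in(0,1)$. Let $(B_t)_{t\le1}$ be a standard Brownian motion in the space of weights, with respect to a filtration $(\mathcal F_t)$, and put $W=B_1$. Let $u_t\in\mathbb R^{m\times(N-q+1)}$ be progressively measurable and square integrable. There are an event $\mathcal G$ of probability at least $1-\delta$ and a random $z\in\mathbb R^{D\times N}$ such that $W*z=\int_0^1u_t\,dt$ on $\mathcal G$, and

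$$\mathbb E\big[1_{\mathcal G}\|z\|^2\big]\le C_\delta\,\frac{D^2\log^2(2Dq)}{k^3q}\ \mathbb E\int_0^1\|u_t\|^2dt .$$

*Proof of Theorem 3.3.* For part 1, let $v$ be a top right singular vector of $P_q(x_0)$, and let $a\in\mathbb R^{Dq}$ be the first filter. Put $f(x)=a^\top P_q(x)v$. Then $f(x_0)$ is a centered Gaussian with standard deviation $\|P_q(x_0)\|_{\rm sp}$. The gradient of $f$ is the convolution of $a$ with $v$, so $\mathbb E\|\nabla f\|^2=Dq$. With probability at least $1-\frac15-\frac14$, we have both $|f(x_0)|\ge\|P_q(x_0)\|_{\rm sp}/4$ and $\|\nabla f\|\le2\sqrt{Dq}$. Since $\rho=|f(x_0)|/\|\nabla f\|$, part 1 follows.

For parts 2 and 3, let $\mathcal B$ be the closed ball of radius $r$ around $x_0$. It contains no degenerate input. We choose an odd polynomial $h$ and an open set $\Omega'=-\Omega'\subseteq\Omega$ such that $h(Vx)$ has a constant nonzero sign on $\mathcal B$ for each $W\in\Omega'$.

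For part 2, let $u,v$ be top left and right singular vectors of $x_0$, and put $h(Y)=e_1^\top Yv$. If $a$ is the first row of $V$, then

$$h(Vx_0)=\sigma_1\langle a,u\rangle,\qquad|h(Vx)-h(Vx_0)|\le r\|a\|\quad(x\in\mathcal B).$$

Take $\Omega'=\{W\in\Omega:\sigma_1|\langle a,u\rangle|>r\|a\|\}$. Its probability is $\Pr(\sigma_1|\zeta|>r)$.

For part 3, let the columns of $Q\in\mathbb R^{N\times D}$ be the right singular vectors of $x_0$, and put $h(Y)=\det(YQ)$. This is odd because $D$ is odd. On $\mathcal B$ we have $\sigma_{\min}(xQ)\ge\sigma_D-r>0$. Hence $h(Vx)=\det V\cdot\det(xQ)$ has a constant nonzero sign there, and we take $\Omega'=\Omega$.

In both cases, choose a compact $\mathcal K=-\mathcal K\subseteq\Omega'$ with $\Pr(W\in\Omega'\setminus\mathcal K)\le\epsilon$. Let $K=\{W*x:W\in\mathcal K,\ x\in\mathcal B\}$. By Lemma 5.1, $F=h\circ\Psi$ is odd and nonzero on $K$. It has a circuit of polynomial size. Let $g$ be the network given by Lemma 5.2. Then $\rho\ge r$ whenever $W\in\mathcal K$. ∎

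*Proof of Theorem 3.4.* We use the following theorem of Föllmer ([10], [12, Theorem 2]). Let $A$ be a set of standard Gaussian measure $p>0$. On some filtered probability space there are a Brownian motion $B_t$ and a progressively measurable drift $\Delta_t$ such that

$$B_1+\int_0^1\Delta_t\,dt\in A\ \text{ almost surely},\qquad\mathbb E\int_0^1\|\Delta_t\|^2dt=2\log(1/p).$$

We may condition on $g$. Suppose that $\Pr(\rho>r)\ge\delta$. Let $A$ be the set of weights for which $\rho>r$ and $f(x_0)>0$. Since $g$ is odd, $-A$ is the set for which $\rho>r$ and $f(x_0)<0$. Hence $p\ge\delta/2$.

Put $W=B_1$ and $W'=W+\int_0^1\Delta_t\,dt$. Apply Lemma 5.3, with $\delta/4$ in place of $\delta$, to $u_t=\Delta_t*x_0$. Note that $\|u_t\|\le\|P_q(x_0)\|_{\rm sp}\|\Delta_t\|$. On $\mathcal G$,

$$g(W*(x_0+z))=g(W'*x_0)>0 .$$

If in addition $W\in-A$, this forces $\|z\|>r$. The two events hold together with probability at least $\delta/4$. Therefore

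$$\frac\delta4r^2\le C_{\delta/4}\,\frac{D^2\log^2(2Dq)}{k^3q}\,\|P_q(x_0)\|_{\rm sp}^2\cdot2\log(2/\delta),$$

which is the claimed bound. ∎

To pass to typical inputs, recall that the singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ [19].

**Lemma 5.4.** Let $q\ge2$, $N\ge CD^3q^2$, and let $x_0$ be standard Gaussian. With probability at least $1-e^{-cN/(Dq)}$,

$$0.9\sqrt N\le\sigma_D\le\sigma_1\le1.1\sqrt N,\qquad \tfrac12\sqrt N\le\|P_q(x_0)\|_{\rm sp}\le2\sqrt N,\qquad\beta\ge\tfrac14\sqrt N .$$

*Proof.* The first claim is the bound just recalled. For the second, group the columns of $P_q(x_0)$ by their index modulo $q$. Each group is a standard Gaussian matrix, of norm at most $2\sqrt{N/q}$ with the required probability. Summing the squared norms gives the upper bound. The norm of the first row gives the lower bound.

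For the third, cut an input $x$ into $N'=\lfloor N/(2\ell)\rfloor$ disjoint blocks of $2\ell$ pixels. Let $Z(x)\in\mathbb R^{2D\ell\times N'}$ have these blocks as columns. With the required probability, $\sigma_{\min}(Z(x_0))\ge\sqrt{N'}/2$.

If $x$ is degenerate, then $a^\top P_\ell(x)=0$ for some $a\neq0$. The $\ell+1$ shifts of $a$ inside a block are linearly independent, and each annihilates $Z(x)$. Let $\Pi$ be the orthogonal projection onto their span. Then

$$\|x-x_0\|^2\ge\|\Pi Z(x_0)\|^2\ge\ell N'/4\ge N/16 .\qquad∎$$

*Proof of Theorem 3.1.* Assume the conclusions of Lemma 5.4, so that $\|x_0\|\asymp\sqrt{DN}$. The upper bounds in cases 1 and 2 follow from Theorem 3.2 with $\tau=4$, or from $\rho\le\|x_0\|$ when $D\le2$. In case 3, use Theorem 3.4 with $\delta=1/4$.

The lower bounds follow from Theorem 3.3. In case 1, use part 2 with $r=c\sqrt{N/D}$, noting that $\Pr(\sqrt D|\zeta|\le t)\le3t+1/9$. In case 2, use part 3 with $r=\sqrt N/5$. In case 3, use part 1. ∎

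*Proof of Corollary 3.5.* Let $Q_i$ hold the right singular vectors of $x_i$, signed so that $\det(x_iQ_i)>0$. For $j\ne i$, the matrix $x_iQ_j$ is a standard Gaussian $D\times D$ matrix. By a union bound, with probability at least $0.99$, every $x_i$ satisfies Lemma 5.4 and $\|x_iQ_j\|_{\rm sp}\le0.1\sqrt N$ for all $j\ne i$.

If $\|x-x_i\|\le\sqrt N/5$, then $x$ is non-degenerate, and

$$\det(xQ_i)\ge(0.7\sqrt N)^D,\qquad|\det(xQ_j)|\le(0.3\sqrt N)^D\quad(j\neq i).$$

So the odd polynomial $h(Y)=\sum_j\lambda_j\det(YQ_j)^{2M+1}$ satisfies $\mathrm{sign}\,h(Vx)=\lambda_i\,\mathrm{sign}\det V$. Conclude as in the proof of Theorem 3.3, with $\mathcal B$ the union of the $M$ balls. ∎

## 6 Decoding the First Layer

### 6.1 Proof of Lemma 5.1

For $q=1$, let $\Psi$ output the first $D$ rows. Assume now that $q\ge2$ and $m>D$. Let $T_L(W)$ be the convolution, viewed as a linear map from $L+q-1$ input pixels to $L$ output pixels. Fix $L=Dq$.

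**The convolution is almost surely injective.** The maximal minors of $T_L(W)$ are polynomials in $W$, so one injective example suffices. Put $p=q-1$ and consider the $D+1$ filters

$$y_i(t)=x_i(t)+x_{i-1}(t+p),\qquad1\le i\le D+1.$$

Here subscripts denote channels, and the terms with channel $0$ or $D+1$ of $x$ are omitted. Suppose that $y(t)=0$ for $1\le t\le L$. Induction upward on $i$ gives $x_i(t)=0$ for $t\le L-(i-1)p$. Induction downward gives $x_i(t)=0$ for $(D-i+1)p<t\le L+p$. Since $L\ge Dp$, these ranges cover all $t$.

Let $\Omega$ be the set of $W$ for which $T_L(W)$ is injective and $V$ is invertible. For $W\in\Omega$, the convolution is also injective on longer inputs, as these are covered by windows of length $L+q-1$.

**Recovering the span of the filters.** Let $y=W*x$ with $x$ non-degenerate, and put $L'=2L+q$. Then $L'+q-1=\ell$ and

$$P_{L'}(y)=T_{L'}(W)\,P_\ell(x).$$

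As $P_\ell(x)$ has full row rank, the column space $\mathcal C$ of $P_{L'}(y)$ is the range of $T_{L'}(W)$. It has dimension $D\ell$.

For $\omega=(\omega_0,\dots,\omega_{q-1})\in(\mathbb R^m)^q$, let $J\omega$ be the sequence consisting of $L$ zero pixels, then $\omega_{q-1},\dots,\omega_0$, then $L$ zero pixels. Suppose that $J\omega=T_{L'}(W)u$. By injectivity of $T_L(W)$, the first and the last $L+q-1$ pixels of $u$ vanish. Only the middle pixel $\xi$ remains, and $\omega_j=W_j\xi$. Conversely, every such $\omega$ has $J\omega\in\mathcal C$. Hence

$$E:=\{\omega:J\omega\in\mathcal C\}=\{(W_0\xi,\dots,W_{q-1}\xi):\xi\in\mathbb R^D\}.$$

This is a $D$-dimensional space that is determined by $y$.

**Recovering the input.** For a sequence $\omega(1),\dots,\omega(N)\in(\mathbb R^m)^q$, put $(S\omega)(t)=\sum_j\omega_j(t+j)$. Since the convolution is injective, $S$ is injective on $E^N$. The only solution of $S\omega=y$ in $E^N$ is therefore $\omega_j(t)=W_jx(t)$. The first $D$ coordinates of $\omega_0(t)$ give $Vx(t)$.

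**The circuit.** Writing $\Pi$ for orthogonal projections, the steps above are

$$A_1=P_{L'}(y),\quad A_2=(I-A_1A_1^+)J,\quad\Pi_E=I-A_2^+A_2,\quad A_3=S\,\Pi_{E^N},\quad\omega=A_3^+y .$$

The ranks of $A_1,A_2,A_3$ are known in advance: they are $D\ell$, $mq-D$ and $DN$. Let $A$ have known rank $r$, and let $1,a_1,a_2,\dots$ be the coefficients of the characteristic polynomial of $G=AA^\top$, in order of decreasing degree. Then $a_r\ne0$, and the Cayley–Hamilton theorem on the range of $A$ gives Decell's formula [8]:

$$A^+=-a_r^{-1}A^\top\big(G^{r-1}+a_1G^{r-2}+\dots+a_{r-1}I\big).$$

Newton's identities compute the $a_i$ from traces of powers of $G$. So $\Psi$ has polynomial size and never divides by zero on these inputs. ∎

### 6.2 Proof of Lemma 5.2

Keep a numerator and a denominator at each gate. This gives a division-free circuit of size $O(S)$ for polynomials $p_1,p_2$, with $p_2\neq0$ and $F=p_1/p_2$ on $K$. The odd part $p$ of $p_1p_2$ has the sign of $F$ on $K$.

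Split every gate into its even and odd parts. We obtain a circuit of size $O(S)$ for $p$, starting from $1$ and the coordinates of $y$, in which every gate is even or odd. Each gate is a product of two earlier gates or a linear combination of earlier gates of equal parity.

A bias-free odd network cannot hold an even quantity, so we store such a quantity as a multiple of $y$. Process the gates in order. The state consists of

- the vector $y$,
- the number $\kappa b$ for each odd gate $b$ processed so far,
- the vector $\kappa a\,y$ for each even gate $a$ processed so far, including the constant $1$.

Here $\kappa$ is an even polynomial in $y$ that is positive for $y\ne0$. Initially $\kappa=1$.

A linear combination is a linear update of the state. At a product gate, replace $\kappa$ by $\kappa^2\|y\|^2$. To do so, multiply each old entry other than $y$ by $\langle\kappa y,y\rangle$. Depending on the parities of the two factors, the new entry is

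$$(\kappa b)(\kappa b')\|y\|^2y,\qquad\langle\kappa ay,y\rangle(\kappa b),\qquad\text{or}\qquad\langle\kappa ay,y\rangle(\kappa a'y).$$

So each update is a polynomial map of the state with $\mathrm{poly}(S,\nu)$ monomials, all of degree $1$, $3$ or $5$. The final output $\kappa p$ has the sign of $F$ on $K$, since $0\notin K$.

By polarization, a monomial of degree $j\in\{1,3,5\}$ is a combination of at most $32$ $j$-th powers of linear forms. The Taylor coefficients of $\tanh$ of orders $1,3,5$ are nonzero. Solving a Vandermonde system therefore gives numbers $\alpha_{j,i}$ with

$$\eta^{-j}\sum_{i=1}^3\alpha_{j,i}\tanh(i\eta t)\to t^j\qquad(\eta\to0),$$

uniformly on bounded sets. Each update is thus a locally uniform limit of $\tanh$ layers of a fixed polynomial width, followed by linear maps. Merge each linear map into the next layer. The resulting networks converge to $\kappa p$ uniformly on $K$. As $\kappa p$ is bounded away from zero on $K$, the signs agree for small $\eta$. ∎

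## 7 Inverting a Layer with Few Filters

In this section we prove Lemma 5.3. The constants $c,C$ may now depend on $\delta$. In the Fourier domain, the layer acts by multiplication with the $m\times D$ matrix

$$\widehat W(\theta)=\sum_{j=0}^{q-1}W_je^{ij\theta}.$$

This matrix may be badly conditioned at some frequencies. The point is that $u_t$ is chosen before the increment $B_1-B_t$ is revealed, so it cannot aim at them precisely.

Put $\theta_0=ck/(qD)$, with $c$ small enough. Call $\theta$ *near* if its distance to $\pi\mathbb Z$ is at most $\theta_0$, and *far* otherwise.

### 7.1 Far Frequencies

**Lemma 7.1.** There is $b$ with $cqk^2/D^2\le b^2\le q$ such that the following holds. Let $\theta$ be far, let $t<1$, and let $v\in\mathbb C^m$ be an $\mathcal F_t$-measurable unit vector. Given $\mathcal F_t$, the variable $\|\widehat W(\theta)^+v\|^{-2}$ stochastically dominates $(1-t)b^2\chi^2_{2k}$, where $\chi^2_{2k}$ is chi-square with $2k$ degrees of freedom.

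*Proof.* The entries of $\widehat W(\theta)$ are independent Gaussian vectors in $\mathbb R^2$. Their covariance matrix has eigenvalues $\frac12(q\pm|\sin q\theta/\sin\theta|)$ and determinant $\sum_{j<j'}\sin^2((j'-j)\theta)$.

Let $\phi$ be the distance from $\theta$ to $\pi\mathbb Z$. If $\phi\le\pi/(2q)$, the determinant is at least $cq^4\phi^2$, so the least eigenvalue is at least $cq^3\phi^2$. Otherwise $|\sin\theta|\ge\sqrt2/q$, and the least eigenvalue is at least $q/7$. For far $\theta$ it is thus at least $b^2:=cqk^2/D^2$.

Consequently, given $\mathcal F_t$, we can write $\widehat W(\theta)=M+b\sqrt{1-t}\,\Xi$. Here the entries of $\Xi$ have independent standard Gaussian real and imaginary parts, and $M$ is independent of $\Xi$. Condition on $M$. By unitary invariance of $\Xi$, we may assume that $v=e_1$.

Now $\|\widehat W(\theta)^+e_1\|^{-1}$ is the distance from the first row to the span of the other rows. The orthogonal complement of that span has real dimension $2k$. The projection of the first row onto it is a shifted Gaussian with covariance $(1-t)b^2I$. A shift can only increase its norm stochastically. ∎

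### 7.2 The Good Event

**Lemma 7.2.** Let $\eta=cq^{-2}D^{-5}$. With probability at least $1-\delta$,

$$\sigma_{\min}(\widehat W(\theta))\ge ck\sqrt{q/D}\ \text{ for all near }\theta,\qquad\sigma_{\min}(\widehat W(\theta))\ge\eta\ \text{ for all }\theta .$$

*Proof.* A real standard Gaussian $m\times D$ matrix has $\sigma_{\min}\le\epsilon k/\sqrt D$ with probability at most $(e\epsilon)^k$. For $m\geq 2$ see [4] or [11, Proposition A.3]; for $m=1$ this is the usual chi-square lower tail. So with probability at least $1-\delta/8$, we have $\sigma_{\min}(\widehat W(0))\ge c_1k\sqrt{q/D}$, where $c_1$ depends only on $\delta$.

For $|\theta|\le1/q$, Taylor expansion gives

$$\|\widehat W(\theta)-\widehat W(0)\|_{\rm sp}\le|\theta|\sum_{r\ge1}\frac{q^{1-r}}{r!}\Big\|\sum_jj^rW_j\Big\|_{\rm sp}.$$

The $r$-th norm has expectation at most $2q^{r+1/2}\sqrt D$. By Markov's inequality, the series is at most $Cq^{3/2}\sqrt D$ with probability at least $1-\delta/8$. For a small enough constant in $\theta_0$, this proves the first claim around $0$. The same argument applies around $\pi$. The second claim for near $\theta$ follows.

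Now fix a far $\theta$. Apply Lemma 7.1 with $t=0$ to each basis vector $e_i$:

$$\Pr\big(\sigma_{\min}(\widehat W(\theta))\le2\eta\big)\le m\Pr\big(b^2\chi_2^2\le4m\eta^2\big)\le CD^4\eta^2 .$$

The Lipschitz constant of $\widehat W$ is at most $\sum_jj\|W_j\|$, which is at most $Cq^2D$ with probability at least $1-\delta/4$. It then suffices to have $\sigma_{\min}>2\eta$ on a net of $Cq^2D/\eta$ far frequencies. This fails with probability at most $Cq^2D^5\eta$, which is at most $\delta/4$ for a small enough constant in $\eta$. ∎

### 7.3 Proof of Lemma 5.3

Let $\mathcal G$ be the event of Lemma 7.2. Put

$$\Lambda=\frac{CD^2\log(2Dq)}{k^3q},\qquad\psi(t)=\min\Big(\eta^{-2},\frac{\Lambda}{1-t}\Big).$$

We claim that, for every $\theta$, every $t<1$ and every $\mathcal F_t$-measurable $v$,

$$\mathbb E\big[1_{\mathcal G}\|\widehat W(\theta)^+v\|^2\,\big|\,\mathcal F_t\big]\le\psi(t)\|v\|^2. \tag{3}$$

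The bound $\eta^{-2}\|v\|^2$ holds by the definition of $\mathcal G$. For near $\theta$, on $\mathcal G$ we have $\|\widehat W(\theta)^+\|_{\rm sp}^2\le CD/(k^2q)\le\Lambda$.

For far $\theta$, put $\gamma=(1-t)b^2$. By Lemma 7.1, the left side of (3) is at most $\|v\|^2\,\mathbb E\min\big(\eta^{-2},1/(\gamma\chi^2_{2k})\big)$. If $k\ge2$, this expectation is at most $1/(\gamma(2k-2))\le1/(\gamma k)$. If $k=1$, it is at most

$$\int_0^{\eta^{-2}}\min\Big(1,\frac1{2\gamma y}\Big)dy\le\frac{C\log(2Dq)}{\gamma}.$$

Both bounds are at most $\Lambda/(1-t)$, which proves (3). Since $1/\eta$ and $1/\Lambda$ are bounded by polynomials in $Dq$, we also have

$$\int_0^1\psi(t)\,dt\le C\Lambda\log(2Dq). \tag{4}$$

Extend each $u_t$ by zero to a sequence on $\mathbb Z$, and let $\hat u_t(\theta)=\sum_ju_t(j)e^{-ij\theta}$. On $\mathcal G$, define a square-summable sequence $\tilde z$ by

$$\widehat{\tilde z}(\theta)=\int_0^1\widehat W(\theta)^+\hat u_t(\theta)\,dt .$$

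This sequence is real, because replacing $\theta$ by $-\theta$ conjugates the right side. Each $\widehat W(\theta)$ has full row rank, so the convolution of $W$ with $\tilde z$ equals $\int_0^1u_t\,dt$. Let $z$ be the restriction of $\tilde z$ to the pixels $1,\dots,N$. The first $N-q+1$ outputs depend only on these pixels, so $W*z=\int_0^1u_t\,dt$.

By the Cauchy–Schwarz inequality and (3), for each $\theta$,

$$\mathbb E\big[1_{\mathcal G}\|\widehat{\tilde z}(\theta)\|^2\big]\le\Big(\int_0^1\psi\Big)\int_0^1\frac{\mathbb E\big[1_{\mathcal G}\|\widehat W(\theta)^+\hat u_t(\theta)\|^2\big]}{\psi(t)}\,dt\le\Big(\int_0^1\psi\Big)\int_0^1\mathbb E\|\hat u_t(\theta)\|^2dt .$$

Integrating over $\theta$, and using Parseval's identity and (4), proves the lemma. ∎
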